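# Analysis of the resolution error of image classifiers in a rotationally symmetric model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much classification accuracy is lost when an image is observed only at $\lambda\times\lambda$ pixels. The images show objects whose boundary has smoothness $\gamma>2$. The a posteriori probability follows the rotationally symmetric hierarchical max-pooling model of Kohler and Walter, with linear filters at the lowest level. For upright objects, the worst-case increase of the Bayes risk has order $\lambda^{-1}$. For randomly rotated objects, it has the exact order $\lambda^{-(2\gamma+2)/(\gamma+2)}$, and a classifier learned from data attains this resolution term. The same rate is minimax for estimating the area of an object from a randomly placed square grid. It is faster than Kendall's rate $\lambda^{-3/2}$ for counting pixels and slower than the rate for independent sampling points.

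*AMS classification:* Primary 62G05; secondary 62G20, 11P21.

*Key words and phrases:* Image classification, image resolution, lattice points, minimax rate, random rotation.

## 1 Introduction

Cells under a microscope and galaxies in a sky survey have no preferred orientation. Kohler and Walter (2022) proposed a model for classifying such images. In it, an image is a function on a square, and the class probability is a maximum over all positions and rotations of a subpart. The statistician sees only finitely many pixels, so their rate of convergence contains a resolution-dependent term, whose size is fixed by an assumption.

This article asks how large the loss caused by finite resolution really is for images with edges, and whether the rotation of the objects affects it. It turns out that rotation reduces the loss by a power of the resolution.

### 1.1 Image classification

For $h>0$ let $C_h=[-h/2,h/2]^2$. A random image is a random function $\Phi:C_1\to[0,1]$, and $Y\in\{0,1\}$ is its class. Put
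$$\bar G_\lambda=\Big\{\Big(\frac{i-1/2}{\lambda}-\frac12,\ \frac{j-1/2}{\lambda}-\frac12\Big): i,j\in\mathbb Z\Big\},\qquad G_\lambda=\bar G_\lambda\cap C_1 .$$
Only the pixel values $g_\lambda(\Phi)=(\Phi(z))_{z\in G_\lambda}$ are observed. The training data are $n$ independent copies of $(g_\lambda(\Phi),Y)$. The a posteriori probabilities before and after discretization are
$$\eta(\phi)=\mathbf P\{Y=1\mid\Phi=\phi\},\qquad \eta^{(\lambda)}(\mathbf x)=\mathbf P\{Y=1\mid g_\lambda(\Phi)=\mathbf x\},$$
and the corresponding Bayes risks are
$$L^*=\mathbf E\min\{\eta(\Phi),1-\eta(\Phi)\},\qquad L^*_\lambda=\min_f\mathbf P\{f(g_\lambda(\Phi))\ne Y\}.$$
We call $L_\lambda^*-L^*$ the **resolution error**. No amount of training data removes it.

Every classifier $f$ satisfies
$$\mathbf P\{f(g_\lambda(\Phi))\ne Y\}-L^*=\mathbf E\Big[|2\eta(\Phi)-1|\cdot 1\big\{f(g_\lambda(\Phi))\ne 1\{\eta(\Phi)\ge 1/2\}\big\}\Big]. \tag{1}$$
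For a plug-in rule $f=1\{\tilde\eta\ge1/2\}$, this is at most $2\,\mathbf E|\tilde\eta(g_\lambda(\Phi))-\eta(\Phi)|$ (Devroye, Györfi and Lugosi (1996), Theorem 2.2).

### 1.2 Main results

We consider objects with a boundary of smoothness $\gamma>2$. If they are randomly shifted but not rotated, the worst-case resolution error has order $1/\lambda$ for every $\gamma$. If they are also randomly rotated, it has the exact order
$$\omega_\lambda=\lambda^{-\frac{2\gamma+2}{\gamma+2}} .$$
For large $\gamma$ this is close to the reciprocal of the number of pixels. We construct a classifier whose risk exceeds $L^*$ by at most a constant times $n^{-p/(2p+4)}+\omega_\lambda$, where $p$ is the smoothness of the hierarchical model. We also show that $\omega_\lambda$ is the minimax mean absolute error for estimating the area of the object.

### 1.3 Discussion of related results

Hierarchical max-pooling models for discrete images were introduced by Kohler, Krzyżak and Walter (2020). In the rotationally symmetric model, Kohler and Walter (2022) bound the excess risk over $L_\lambda^*$ by $(n^{-2p/(2p+4)}+\epsilon_\lambda)^{1/2}$, up to logarithmic factors. Their smallest subparts have about the size of a pixel, and $\epsilon_\lambda$ bounds the effect of replacing such a subpart by a nearby gray value. This quantity does not tend to zero at a sharp edge, unless the lowest level of the model ignores the contrast. We keep the subparts fixed while $\lambda$ grows, and we derive the resolution term. In a different deformation model, Langer and Schmidt-Hieber (2022) show that a separation of order $1/\lambda$ between two Lipschitz templates is necessary and sufficient for perfect classification.

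Kendall (1948) showed that counting the points of a randomly placed grid estimates the area of an oval with root mean squared error $O(\lambda^{-3/2})$. The underlying decay of the Fourier transform holds for much more general sets; see Podkorytov (1991) and Brandolini, Hofmann and Iosevich (2003). Our Lemma 3 applies this method to thin strips. Hall and Raimondo (1997, 1998) recover lines and smooth curves from gridded data with subpixel accuracy, and show that the local error depends on arithmetic properties of the slope. Bárány and Matoušek (2005) study the convex hull of the points of a randomly placed lattice in a convex body. Rational slopes also drive our lower bound. We know of no earlier estimate that improves on $\lambda^{-3/2}$ for the area over a Hölder class on a grid.

For $\lambda^2$ independent sampling points, the optimal rate for the area is $\lambda^{-(2\gamma+1)/(\gamma+1)}$; see Korostelev and Tsybakov (1993), Gayraud (1997), and Reiß and Selk (2017). We take from this literature the idea of correcting a preliminary estimate by its residuals. There it rests on sample splitting or martingale arguments. These are not available for a grid, whose position has only three random parameters. Since
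$$\frac32<\frac{2\gamma+2}{\gamma+2}<\frac{2\gamma+1}{\gamma+1}\qquad(\gamma>2),$$
our rate lies strictly between the two classical ones.

### 1.4 Notation

We write $R_\alpha$ for the rotation by the angle $\alpha$, $B(z,r)$ for a Euclidean disc, and $|S|$ for the Lebesgue measure of $S$. The Fourier transform is $\mathcal F F(\xi)=\int F(z)e^{-2\pi i\xi\cdot z}dz$.

Let $\gamma=q+\sigma$ with $q\in\mathbb N_0$ and $0<\sigma\le1$. A function is **$(\gamma,C)$-smooth** if its derivatives of orders $0,\dots,q$ have Euclidean operator norm at most $C$, and its $q$-th derivative is $\sigma$-Hölder with constant $C$.

Images are extended by zero outside $C_1$, and an image $\phi$ is identified with the measure $\phi(z)\,dz$. For a finite signed measure $\nu$ on $\mathbb R^2$ we put
$$\|\nu\|_*=\sup\Big\{\Big|\int w\,d\nu\Big| : |w|\le1,\ w\text{ is 1-Lipschitz}\Big\}.$$
Constants in $\lesssim$ and $\asymp$, and the meaning of "large $\lambda$", depend only on the parameters $\gamma,p,l,h,b,C$ of Section 2.

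### 1.5 Outline of the paper

Section 2 describes the model and Section 3 the classifier. Section 4 states the results, and Section 5 contains the proofs.

## 2 A rotationally symmetric model for images with edges

Fix $\gamma>2$, $p\ge1$, $C\ge1$, $l\in\mathbb N$, $0<h\le1/\sqrt2$ and $h/\sqrt2\le b\le1/2$.

**Definition 1.**

**a)** A compact set $K\subset\mathbb R^2$ is an **object** if $K=\{u\ge0\}$ for a $(\gamma,C)$-smooth function $u:\mathbb R^2\to\mathbb R$ with $|u|+\|\nabla u\|\ge1/C$ everywhere.

**b)** Let $K\subset B(0,1/4)$ be a random object, and let $V\in[-1/4,1/4]^2$ and $A\in[0,2\pi]$ be random. The image
$$\Phi=1_{V+R_AK}$$
shows a **randomly rotated object** if the conditional density of $(V,A)$ given $K$ is bounded by $C$. It shows an **upright object** if $A=0$ and the conditional density of $V$ given $K$ is bounded by $C$.

Objects need not be convex or connected, and rigid motions map objects to objects.

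The next definition is Definition 2 of Kohler and Walter (2022) in the case where each function of the lowest level is a linear filter followed by a nonlinearity. We state it for measures, so that it also applies to reconstructed images.

**Definition 2.** Put $Q_{l,1}=C_h$. For $k=l,\dots,1$, divide each square $Q_{k,s}$ into its quadrants $Q_{k-1,4s-3},\dots,Q_{k-1,4s}$. Let
$$w_s:\mathbb R^2\to\mathbb R,\qquad g_{0,s}:\mathbb R\to[0,1],\qquad g_{k,s}:\mathbb R^4\to[0,1]\quad(1\le k\le l)$$
be $(p,C)$-smooth, where $w_s$ vanishes outside $Q_{0,s}$. For a finite signed measure $\nu$, a position $v$ and an angle $\alpha$, set
$$f_{0,s}=g_{0,s}\Big(\int w_s(R_{-\alpha}(z-v))\,\nu(dz)\Big),\qquad f_{k,s}=g_{k,s}(f_{k-1,4s-3},\dots,f_{k-1,4s}),$$
and
$$m(\nu)=\sup_{v\in[b-1/2,\,1/2-b]^2}\ \sup_{\alpha\in[0,2\pi]}f_{l,1}.$$
We call $m$ a **rotationally symmetric hierarchical max-pooling model with linear filters**, and denote the set of all such $m$ by $\mathcal M$.

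All the functions in this definition are $C$-Lipschitz, and the filters are bounded by $C$. Hence
$$|m(\nu)-m(\nu')|\lesssim\|\nu-\nu'\|_*\qquad(m\in\mathcal M). \tag{2}$$

Let $\mathcal P_{\rm rot}$ be the set of distributions for which $\Phi$ shows a randomly rotated object and $\eta(\Phi)=m(\Phi)$ for some $m\in\mathcal M$. Define $\mathcal P_{\rm up}$ in the same way with upright objects.

## 3 Image classifiers based on a subpixel reconstruction

Put $t_\lambda=\lambda^{-2/(\gamma+2)}$ and $\delta=t_\lambda^{\gamma}$. Then $\delta\le1/\lambda$ and
$$\omega_\lambda=t_\lambda^{\gamma+1}=\frac1{\lambda^2t_\lambda}=\frac{\sqrt\delta}{\lambda}. \tag{3}$$
Fix a smooth radial probability density $H_1$ supported in the unit disc, and let $H(z)=\delta^{-2}H_1(z/\delta)$.

Let $\mathbf x\in\{0,1\}^{G_\lambda}$, extended by zero to $\bar G_\lambda$. Choose any object $\hat K_{\mathbf x}\subset C_1$ with pixel values $\mathbf x$, or the empty set if there is none. Blur it to obtain $\tilde\phi=H*1_{\hat K_{\mathbf x}}$. Then add the residuals at the grid points, that is, define a signed measure $\nu_{\mathbf x}$ by
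$$\int w\,d\nu_{\mathbf x}=\int w(z)\tilde\phi(z)\,dz+\frac1{\lambda^2}\sum_{z\in\bar G_\lambda}w(z)\big(x_z-\tilde\phi(z)\big). \tag{4}$$
At most $(\lambda+2)^2$ summands are nonzero, so $\nu_{\mathbf x}$ has total variation at most $10$.

On a fixed cube in $\mathbb R^d$, the $(p,C)$-smooth functions have $\varepsilon$-entropy $O(\varepsilon^{-d/p})$ in the supremum norm (Kolmogorov and Tikhomirov (1961)). Apply this to $w_s$ and $g_{k,s}$ with $\varepsilon$ of order $n^{-p/(2p+4)}$. We obtain a finite set $\mathcal M_n\subset\mathcal M$ with
$$\log\#\mathcal M_n\lesssim n^{4/(2p+4)}$$
such that every $m\in\mathcal M$ is within $n^{-p/(2p+4)}$ of a member of $\mathcal M_n$, uniformly over measures of total variation at most $10$.

Our classifier $f_n$ minimizes the number of training errors among the rules
$$\mathbf x\mapsto1\{m(\nu_{\mathbf x})\ge1/2\}\qquad(m\in\mathcal M_n).$$

## 4 Main results

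The upper bounds below hold for every $C\ge1$ and every $\lambda$. For the lower bounds, $C$ must exceed a constant depending only on $\gamma,p,l,h$, and $\lambda$ must be large.

**Theorem 1.** *Let $\gamma>2$.*

**a)** *For randomly rotated objects,*
$$\sup_{\mathcal P_{\rm rot}}\,(L^*_\lambda-L^*)\asymp\lambda^{-\frac{2\gamma+2}{\gamma+2}}.$$

**b)** *For upright objects,*
$$\sup_{\mathcal P_{\rm up}}\,(L^*_\lambda-L^*)\asymp\lambda^{-1}.$$

**c)** *In mean square,*
$$\sup_{\mathcal P_{\rm rot}}\mathbf E\big|\eta(\Phi)-\eta^{(\lambda)}(g_\lambda(\Phi))\big|^2\gtrsim\lambda^{-3}.$$

**Theorem 2.** *For all $n$, the classifier of Section 3 satisfies*
$$\sup_{\mathcal P_{\rm rot}}\Big(\mathbf P\{f_n(g_\lambda(\Phi))\ne Y\}-L^*\Big)\lesssim n^{-\frac p{2p+4}}+\lambda^{-\frac{2\gamma+2}{\gamma+2}}.$$

**Theorem 3.** *With the infimum taken over all functions $T$ of the pixel values,*
$$\inf_T\sup_{\mathcal P_{\rm rot}}\mathbf E\big|T(g_\lambda(\Phi))-|K|\big|\asymp\lambda^{-\frac{2\gamma+2}{\gamma+2}}.$$
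*The estimate $T(\mathbf x)=\nu_{\mathbf x}(\mathbb R^2)$ attains this rate.*

**Remark 1.** The exponent has the following explanation. The grid misses a strip of length $t$ and thickness $t^\gamma$ along the boundary with probability up to about $\lambda^{-2}t^{-\gamma-1}$. For independent points, this probability would be exponentially small in $\lambda^2t^{\gamma+1}$. Among $1/t$ such strips, one can typically be missed when $t=t_\lambda$. Its area is $\omega_\lambda$.

**Remark 2.** The excess risk of a plug-in classifier is commonly bounded through the $L_2$ distance to $\eta$. By Theorem 1 c), this route cannot give a resolution term below $\lambda^{-3/2}$. Rare alignments of an edge with the grid dominate the mean squared error, but contribute little to the misclassification risk.

**Remark 3.** Kohler and Walter require continuous images. The theorems remain valid for the continuous images $\max\{0,1-\lambda^6\operatorname{dist}(\cdot,V+R_AK)\}$, if the pixel values are rounded down before (4) is applied. Indeed, the transition layer has area $O(\lambda^{-6})$. It therefore changes $m(\Phi)$ by $O(\lambda^{-6})$, and it contains a grid point with probability $O(\lambda^{-4})$.

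**Remark 4.** By Theorem 1 a), no classifier improves the second term in Theorem 2. We do not claim that the first term is optimal. The classifier $f_n$ is not a ReLU network, and we do not study its computation. Corners, pixel noise and the range $\gamma\le2$ are not covered.

## 5 Proofs

### 5.1 An approximation result

The upper bounds for rotated objects rest on the following lemma.

**Lemma 1.** *If $\Phi$ shows a randomly rotated object, then* $\mathbf E\|\nu_{g_\lambda(\Phi)}-\Phi\|_*\lesssim\omega_\lambda$.

Its proof follows three auxiliary lemmas. Since the norm is at most $11$, we may assume that $\lambda$ is large.

We condition on $K$ and apply the motion $z\mapsto R_{-A}(z-V)$, which preserves $\|\cdot\|_*$ and commutes with convolution by $H$. The true object becomes $K$, and the grid becomes $\Lambda=R_{-A}(\bar G_\lambda-V)$. The fitted object becomes an object $\hat K\subset B(0,2)$ with
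$$\hat K\cap\Lambda=K\cap\Lambda .$$
Let $\mu$ be $\lambda^{-2}$ times the counting measure of $\Lambda$, and put
$$\Delta(F)=\int F\,d\mu-\int F\,dz,\qquad W=H*\mu-1 .$$

We will bound the error by random variables that depend only on $K$ and $\Lambda$. The conditional density of $(V\bmod\lambda^{-1}\mathbb Z^2,A)$ is at most $C(\lambda/2+1)^2$, which is at most a constant times the uniform density. When we bound expectations in this subsection, we may therefore assume that this pair is uniformly distributed.

The first auxiliary lemma holds for every position of the grid.

**Lemma 2.** *Put $r=1/(400C^2)$ and let $\lambda$ be large.*

**a)** *Let $z\in\partial K$. Choose orthonormal coordinates $(x,y)$ with origin $z$ and with the outer normal as $y$-axis. Within $[-2r,2r]^2$ we have*
$$K=\{y\le\psi(x)\},\qquad\hat K=\{y\le\hat\psi(x)\}.$$
*Here $\psi$ and $\hat\psi$ are $(\gamma,c)$-smooth with $c\lesssim1$, their slopes are at most $1/2$ in absolute value, $\psi(0)=0$, and $|\hat\psi-\psi|\lesssim1/\lambda$.*

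**b)** *Every point of $K\triangle\hat K$ has distance $O(1/\lambda)$ from $\partial K$.*

**Proof.** We first show two statements, for each fixed $\varepsilon>0$ and uniformly for large $\lambda$:

- Every $z\in\partial K$ is within $\varepsilon$ of a point $\hat z\in\partial\hat K$ whose unit normal is within $\varepsilon$ of the normal at $z$.
- The set $K\triangle\hat K$ lies within $\varepsilon$ of $\partial K$.

Suppose that one of them fails at points $z_j$, for defining functions $u_j,\hat u_j$ and resolutions $\lambda_j\to\infty$. By the Arzelà–Ascoli theorem we may assume that $z_j\to z$, and that $u_j\to u$ and $\hat u_j\to\hat u$ locally in $C^1$. Zero is a regular value of both limits. Since $u_j\hat u_j\ge0$ on the $j$-th grid, we have $u\hat u\ge0$ everywhere. Hence $u$ and $\hat u$ have the same zeros, and at each zero their gradients are positive multiples of each other.

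In either case $u_j(z_j)\hat u_j(z_j)\le0$, so $z$ is a common zero. Then both $u_j$ and $\hat u_j$ have zeros tending to $z$, and the normals at all such zeros have the same limit. This is a contradiction.

Now take $\varepsilon=r/10$. The gradient of a defining function has norm at least $1/C$ at a zero, and it is $C$-Lipschitz. Within distance $4r$ of that zero it therefore changes by at most one percent of its norm. Consequently both defining functions satisfy
$$\partial_yu\le-\frac1{2C},\qquad|\partial_xu|\le\frac{|\partial_yu|}{10}$$
on $[-2r,2r]^2$. The implicit function theorem yields $\psi$ and $\hat\psi$ with the stated smoothness and slopes.

The region between the two graphs contains no grid point, and hence no disc of radius $1/\lambda$. Together with the slope bound, this gives $|\hat\psi-\psi|\lesssim1/\lambda$. Part b) follows from a) and the second statement above. $\square$

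A bounded number of these squares covers $\partial K$, so $\partial K$ has length $O(1)$. Thus every neighborhood $N$ of $\partial K$ of width $O(1/\lambda)$ satisfies
$$\mu(N)+|N|\lesssim1/\lambda. \tag{5}$$

Next we show that thin strips obey the same variance bound as under independent sampling.

**Lemma 3.** *Let $I$ be an interval of length at most $t\le1$. Let $\psi,\psi_0,\psi_1$ be functions on $I$ with first derivatives bounded by $1/2$ and second derivatives $O(1)$.*

**a)** *Assume $|\psi_1-\psi_0|+|\psi_1'-\psi_0'|\le d\lesssim t$, and put*
$$F(x,y)=1_I(x)\big(1\{y\le\psi_1(x)\}-1\{y\le\psi_0(x)\}\big).$$
*Then $\mathbf E\,\Delta(F)^2\lesssim td/\lambda^2$.*

**b)** *Put $U(y)=\int_IW(x,\psi(x)+y)\,dx$. For each fixed constant $c>0$,*
$$\mathbf E\sup_{|y|\le c\delta}U(y)^2\lesssim\frac t{\lambda^2\delta}.$$

**Proof.** For a function or measure $F$, let $S_F(\rho)$ be the mean of $|\mathcal FF|^2$ over the circle of radius $\rho$. For bounded, compactly supported $F$, Parseval's identity in the shift and averaging over the angle give
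$$\mathbf E\,\Delta(F)^2=\sum_{k\in\mathbb Z^2\setminus\{0\}}S_F(\lambda\|k\|). \tag{6}$$

Let $\sigma$ be the image of $a(x)\,dx$ under $x\mapsto(x,\psi(x))$, where $|a|+|a'|\le1$ on $I$. We claim that
$$S_\sigma(\rho)\lesssim t/\rho. \tag{7}$$
With the Bessel function $J_0$ and the distance $D(x,x')$ between two points of the graph, we have
$$S_\sigma(\rho)=\int_I\int_Ia(x)a(x')J_0(2\pi\rho D(x,x'))\,dx'\,dx .$$
Fix $x$, and let $\beta=\int_0^1\psi'(x+\tau(x'-x))\,d\tau$ be the slope of the secant. For $x'>x$,
$$\partial_{x'}D=\frac{1+\beta\psi'(x')}{\sqrt{1+\beta^2}} .$$
This function of $x'$ is at least $1/2$ and has Lipschitz constant $O(1)$. Since $J_0$ has a bounded antiderivative, one integration by parts bounds the integral over $x'>x$ by $O(1/\rho)$. The range $x'<x$ is symmetric, and (7) follows.

**a)** The measure $F\,dz$ is the average over $\tau\in[0,1]$ of the measures with weight $\psi_1-\psi_0$ on the graphs of $\psi_0+\tau(\psi_1-\psi_0)$. So (7) gives $S_F(\rho)\lesssim d^2t/\rho$.

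The distributional gradient of $F$ consists of measures with weights $\pm(\psi_i',-1)$ on the two graphs, and of constant weights on two vertical segments of length at most $d$. The bound (7) applies to each piece, after a rotation in the case of the segments. This gives $S_F(\rho)\lesssim t/\rho^3$.

There are $8j$ vectors $k$ with maximum norm $j$. Hence (6) is at most a constant times
$$\frac t\lambda\sum_{j\ge1}\min\{d^2,(\lambda j)^{-2}\}\le\frac{2td}{\lambda^2}.$$

**b)** Let $\sigma_y$ be the measure with weight $1$ on the graph of $\psi+y$. Then
$$U(y)=\Delta(H*\sigma_y),\qquad\delta U'(y)=-\Delta\big((\delta\,\partial_yH)*\sigma_y\big).$$
Both kernels have Fourier transform $O((1+\delta\|\xi\|)^{-2})$. By (6) and (7),
$$\mathbf E\,U(y)^2+\delta^2\,\mathbf E\,U'(y)^2\lesssim\frac t\lambda\sum_{j\ge1}(1+\delta\lambda j)^{-4}\lesssim\frac t{\lambda^2\delta}.$$
The assertion now follows from
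$$\sup_{|y|\le c\delta}U(y)^2\lesssim\frac1\delta\int_{-c\delta}^{c\delta}\big(U(y)^2+\delta^2U'(y)^2\big)\,dy.\qquad\square$$

Now fix a coordinate square from Lemma 2, and put $e=\hat\psi-\psi$ and $q=\lceil\gamma\rceil-1$. Let $I$ be a dyadic subinterval of $[-r,r]$ of length $t$. Divide it into $2q+1$ equal parts. Over each part, consider the two strips
$$0<y-\psi(x)\le t^\gamma\qquad\text{and}\qquad-t^\gamma<y-\psi(x)\le0 .$$
We call $I$ **bad** if at least one of these $4q+2$ strips contains no point of $\Lambda$. This property does not depend on $\hat K$.

**Lemma 4.**

**a)** *A dyadic interval of length $t$ is bad with probability $O(\lambda^{-2}t^{-\gamma-1})$.*

**b)** *The maximal bad intervals form a finite partition of $[-r,r]$. On each maximal bad interval $I$ we have $|e|\lesssim|I|^\gamma$ and $|e'|\lesssim|I|^{\gamma-1}$.*

**Proof.** **a)** A strip $S$ without grid points satisfies $|\Delta(1_S)|=|S|\asymp t^{\gamma+1}$. Apply Chebyshev's inequality and Lemma 3 a) with $d=t^\gamma$.

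**b)** All sufficiently short intervals are bad, because the union of their strips contains at most one grid point. This gives the partition.

Suppose that $I=[x_0,x_0+t]$ is not bad. A grid point in an upper strip lies outside $K$, hence outside $\hat K$, so $e<t^\gamma$ at its abscissa. Likewise $e>-t^\gamma$ at the abscissa of a grid point in a lower strip. By continuity, each of the $2q+1$ parts contains a point with $|e|\le t^\gamma$.

Put $\tilde e(\tau)=t^{-\gamma}e(x_0+t\tau)$ for $\tau\in[0,1]$. Using every second part, we find $q+1$ points at mutual distance at least $1/(2q+1)$ where $|\tilde e|\le1$. Moreover, $\tilde e$ differs from its Taylor polynomial of degree $q$ by $O(1)$ in the $C^1$ norm. Lagrange interpolation at the $q+1$ points shows that this polynomial has bounded coefficients. Thus $|e|\lesssim t^\gamma$ and $|e'|\lesssim t^{\gamma-1}$ on $I$.

Apply this to the parent of a maximal bad interval. If there is no parent, the interval is $[-r,r]$ and the bounds follow from Lemma 2. $\square$

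**Proof of Lemma 1.** Let $w$ be 1-Lipschitz with $|w|\le1$. Put $F=1_K-H*1_K$ and $D=1_K-1_{\hat K}$. By (4), the error in the integral of $w$ is
$$\Delta\big(w\,(1_K-H*1_{\hat K})\big)=\Delta(wF)+\Delta\big(w\,(H*D)\big). \tag{8}$$
We bound this uniformly in $w$ in three steps.

*Step 1: Localization.* By Lemma 2 and $\delta\le1/\lambda$, the functions $F$, $D$ and $H*|D|$ vanish outside a neighborhood $N$ as in (5). They are bounded by $1$.

Choose a maximal $r/4$-separated set of points $z_i\in\partial K$; there are $O(1)$ of them. Choose functions $0\le\chi_i\le1$, supported in $B(z_i,r)$ and with Lipschitz constants $O(1)$, that sum to $1$ on $N$. It suffices to treat (8) with $\chi_iw$ in place of $w$.

We use the coordinates at $z_i$, and put $Q=[-r,r]^2$ and
$$\bar w(x)=(\chi_iw)(x,\psi(x)).$$
Then $|\bar w|+|\bar w'|\lesssim1$ almost everywhere, $\bar w(\pm r)=0$, and $|\chi_iw-\bar w1_Q|\lesssim1/\lambda$ on $N$. By (5),
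$$\Delta(\chi_iwF)=\Delta(\bar w1_QF)+O(\lambda^{-2}).$$

The second term of (8) equals
$$\int D(z')\int(\chi_iw)(z)H(z-z')\,\big(\mu(dz)-dz\big)\,dz' .$$
Where $D(z')H(z-z')\neq0$, the value $(\chi_iw)(z)$ differs from $(\bar w1_Q)(z')$ by $O(1/\lambda)$. Again by (5), the second term is therefore $-T_{[-r,r]}+O(\lambda^{-2})$, where
$$T_I=\int_I\bar w(x)\int_0^{e(x)}W(x,\psi(x)+y)\,dy\,dx .$$
The errors $O(\lambda^{-2})$ are $O(\omega_\lambda)$.

*Step 2: The term that does not involve $\hat K$.* We have $F=\int F_vH(v)\,dv$ with $F_v=1_K-1_{K+v}$. For $\|v\|\le\delta$, the function $1_QF_v$ is the signed indicator of the region between the graphs of $\psi$ and $\psi(\cdot-v_1)+v_2$ over $[-r,r]$. These two functions, and also their derivatives, differ by $O(\delta)$.

From $\bar w(x)=-\int_x^r\bar w'(x')\,dx'$ we obtain
$$|\Delta(\bar w1_QF)|\lesssim\int\!\!\int_{-r}^r\big|\Delta\big(1\{x\le x'\}1_QF_v\big)\big|\,dx'\,H(v)\,dv .$$
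The right-hand side does not depend on $w$. By Lemma 3 a) with $t=2r$ and $d\asymp\delta$, its expectation is $O(\sqrt\delta/\lambda)=O(\omega_\lambda)$.

*Step 3: The term that involves $\hat K$.* By Lemma 4, $T_{[-r,r]}$ is the sum of $T_I$ over the maximal bad intervals. For every dyadic interval $I=[x_0,x_1]$ of length $t$, we construct $X_I\ge0$, depending only on $K$ and $\Lambda$, with two properties. First, $|T_I|\lesssim X_I$ whenever $I$ is a maximal bad interval. Second,
$$\mathbf E\big[X_I1\{I\text{ bad}\}\big]\lesssim\lambda^{-2}\min\{1,(t/t_\lambda)^{\gamma/2}\}. \tag{9}$$
Let $c$ be a constant with $|e|\le c|I|^\gamma$ on every maximal bad interval $I$.

Suppose first that $t>t_\lambda$, so that $\delta<t^\gamma$. The $\delta$-neighborhood of $\{x\in I,\ |y-\psi(x)|\le ct^\gamma\}$ lies in a strip $S$ along $\psi$ of length $O(t)$ and thickness $O(t^\gamma)$. Since $|W|\le H*\mu+1$, we can take
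$$X_I=\mu(S)+|S|=2|S|+\Delta(1_S).$$
Lemma 3 a), Lemma 4 a) and the Cauchy–Schwarz inequality bound the left-hand side of (9) by a constant times
$$t^{\gamma+1}\cdot\frac1{\lambda^2t^{\gamma+1}}+\Big(\frac{t^{\gamma+1}}{\lambda^2}\cdot\frac1{\lambda^2t^{\gamma+1}}\Big)^{1/2}=\frac2{\lambda^2}.$$

Now suppose that $t\le t_\lambda$. Put
$$U(x,y)=\int_{x_0}^xW(x',\psi(x')+y)\,dx',\qquad U^*(x)=\sup_{|y|\le c\delta}|U(x,y)|,\qquad Z(x)=\int_0^{e(x)}U(x,y)\,dy .$$
The inner integral in $T_I$ equals $Z'(x)-e'(x)U(x,e(x))$, and $Z(x_0)=0$. Hence
$$T_I=\bar w(x_1)Z(x_1)-\int_I\bar w'Z\,dx-\int_I\bar w\,e'\,U(x,e(x))\,dx .$$
On a maximal bad interval we have $|e|\le ct^\gamma\le c\delta$ and $|e'|\lesssim t^{\gamma-1}$. So we can take
$$X_I=t^\gamma\Big(U^*(x_1)+\frac1t\int_IU^*(x)\,dx\Big).$$
By Lemma 3 b), Lemma 4 a) and the Cauchy–Schwarz inequality, the left-hand side of (9) is at most a constant times
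$$t^\gamma\Big(\frac t{\lambda^2\delta}\cdot\frac1{\lambda^2t^{\gamma+1}}\Big)^{1/2}=\lambda^{-2}(t/t_\lambda)^{\gamma/2}.$$
This proves (9).

There are $2r/t$ dyadic intervals of each length $t=2r\cdot2^{-j}$. Summing (9) gives
$$\mathbf E\sum_IX_I1\{I\text{ bad}\}\lesssim\lambda^{-2}\sum_t\frac1t\min\{1,(t/t_\lambda)^{\gamma/2}\}\lesssim\frac1{\lambda^2t_\lambda}=\omega_\lambda .$$
The sum over $t\le t_\lambda$ is a convergent geometric series because $\gamma>2$. Together with Steps 1 and 2, this proves the lemma. $\square$

### 5.2 Proof of the upper bounds in Theorems 1, 2 and 3

Let $\eta(\Phi)=m(\Phi)$. For Theorem 1 a), use the plug-in rule based on $m(\nu_{\mathbf x})$, and combine (1), (2) and Lemma 1. For Theorem 1 b), use $m(1_{\hat K_{\mathbf x}})$ instead. Lemma 2 and (5) give $\|1_{\hat K_{\mathbf x}}-\Phi\|_*\lesssim1/\lambda$ for $\mathbf x=g_\lambda(\Phi)$. For Theorem 3, take $w=1$ in Lemma 1.

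For Theorem 2, choose $m'\in\mathcal M_n$ within $n^{-p/(2p+4)}$ of $m$. The plug-in rule based on $m'(\nu_{\mathbf x})$ has risk at most $L^*+O(n^{-p/(2p+4)}+\omega_\lambda)$. By Hoeffding's inequality and a union bound, the expected risk of $f_n$ exceeds the risk of this rule by
$$O\Big(\sqrt{\log(2\,\#\mathcal M_n)/n}\Big)=O\big(n^{-p/(2p+4)}\big).\qquad\square$$

### 5.3 Proof of the lower bounds in Theorems 1 and 3

The constants in this subsection depend only on $\gamma,p,l,h$. The distributions constructed below are therefore admissible once $C$ is large enough.

*Step 1: A model that measures area.* Let $h_0=h/2^l$ and $r_0=h_0/10$. Let $Q_{0,s_0}$ be the square with center $z_0=(h_0/2,h_0/2)$. Choose a smooth filter $0\le w_{s_0}\le1$ that equals $1$ on $B(z_0,3r_0)$ and vanishes outside this square.

Let $V$ be uniform on $z_0+[0,\lfloor r_0\lambda\rfloor/\lambda]^2\subset[-1/4,1/4]^2$. Then $V$ has a bounded density and is uniform modulo $\lambda^{-1}\mathbb Z^2$. If $K\subset B(0,r_0)$, the response of this filter is at most $|K|$ for all $(v,\alpha)$, with equality at $(0,0)$.

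Let $\tau:\mathbb R\to[0,1]$ be smooth and nondecreasing, with bounded derivatives and with $\tau(x)=x$ on $[1/4,3/4]$. For a given number $a_0$, put $g_{0,s_0}(x)=\tau(x-a_0+1/2)$. On the path from this leaf to the root, let each $g_{k,s}$ apply $\tau$ to the argument that lies on the path. Set all remaining functions to zero. The resulting $m\in\mathcal M$ satisfies
$$m(\Phi)=\tfrac12+|K|-a_0\qquad\text{whenever }\big||K|-a_0\big|\le\tfrac14 . \tag{10}$$

*Step 2: The objects.* Put $a=r_0/10$, and fix three smooth functions:

- $u_0:\mathbb R^2\to\mathbb R$ has zero as a regular value, equals $-1$ outside $B(0,r_0)$, and equals $-y$ on $[-2a,2a]^2$.
- $\chi:\mathbb R\to[0,1]$ is supported in $(-2a,2a)$ and equals $1$ on $[-a,a]$.
- $\zeta:\mathbb R\to[0,1]$ is supported in $(0,1)$ and is not identically zero.

For an odd integer $M$, put $t=2a/M$. Let $0<d\le t^\gamma$ and $\kappa=d/t^2$. For $\theta\in\{-1,1\}^M$ define
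$$\psi_\theta(x)=\frac\kappa2x^2\chi(x)+d\sum_{j=1}^M\theta_j\,\zeta\Big(\frac{x+a}t-j+1\Big),\qquad K_\theta=\{u_0(x,y)+\chi(y)\psi_\theta(x)\ge0\}.$$
The function $\psi_\theta$ is $(\gamma,O(1))$-smooth and has $C^1$ norm $O(\kappa)$. In all our choices, $\kappa\to0$ as $\lambda\to\infty$. For large $\lambda$, the set $K_\theta$ is therefore an object. It equals $\{y\le\psi_\theta(x)\}$ within $[-2a,2a]^2$, and does not depend on $\theta$ elsewhere. Thus
$$|K_\theta|=a_0+\varepsilon\sum_j\theta_j,\qquad\varepsilon=d\,t\int\zeta,$$
with $a_0$ independent of $\theta$.

Let $\theta$ be uniform on the set where $|\sum_j\theta_j|=1$, let $\theta,V,A$ be independent, and put $K=K_\theta$. Let $\eta$ be given by (10). Then $\eta(\Phi)=1/2\pm\varepsilon$.

*Step 3: One bump is invisible.* Call an angle $\alpha$ **resonant** if, for some $x^*\in[-a,a]$, the vector $R_\alpha(1,\kappa x^*)$ is parallel to a nonzero integer vector of length at most $1/(8\lambda d)$. Let $\pi_0$ be the probability that $A$ is resonant.

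For resonant $A$, choose such an $x^*$ and an index $j$ with $x^*\in[-a+(j-1)t,-a+jt]$, both as functions of $A$. Let $\Gamma$ be the tangent to the parabola $y=\kappa x^2/2$ at $x^*$. Over the $j$-th interval, the graph of every $\psi_\theta$ stays within distance $\kappa t^2/2+d<2d$ of $\Gamma$.

For a primitive integer vector $k$, the grid lies on lines parallel to $k$ with spacing $1/(\lambda\|k\|)$. In the direction of $R_A\Gamma$ this spacing is at least $8d$. The offset of $V+R_A\Gamma$ relative to these lines is uniform. With conditional probability at least $1/2$, no grid point therefore lies within distance $2d$ of $V+R_A\Gamma$. In that case the pixel values do not depend on $\theta_j$.

Given $(V,A)$, we have $\sum_{i\ne j}\theta_i=0$ with probability $(M+1)/(2M)\ge1/2$. We thus obtain an event of probability at least $\pi_0/4$ that is determined by $V$, $A$ and $(\theta_i)_{i\ne j}$. On this event, these variables determine $g_\lambda(\Phi)$, while
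$$\eta(\Phi)-\tfrac12=|K|-a_0=\varepsilon\theta_j$$
and $\theta_j$ is conditionally a fair sign. Using (1), we conclude that
$$L_\lambda^*-L^*\ge\frac{\pi_0\varepsilon}4,\qquad\mathbf E\big|T(g_\lambda(\Phi))-|K|\big|\ge\frac{\pi_0\varepsilon}4,\qquad\mathbf E\big|\eta(\Phi)-\eta^{(\lambda)}(g_\lambda(\Phi))\big|^2\ge\frac{\pi_0\varepsilon^2}4 \tag{11}$$
for every estimate $T$.

*Step 4: Theorem 1 b) and c).* Take $M=1$ and $d=1/(8\lambda)$, so that $\varepsilon\asymp\kappa\asymp1/\lambda$. Every angle with $|\tan\alpha|\le a\kappa$ is resonant, with the integer vector $(1,0)$. For $A=0$ we have $\pi_0=1$, and (11) gives b). For uniform $A$ we have $\pi_0\gtrsim1/\lambda$, and (11) gives c).

*Step 5: Theorem 1 a) and Theorem 3.* Let $A$ be uniform, and put $c_0=(a/8192)^{1/(\gamma+2)}$. Let $M$ be the smallest odd integer with $t=2a/M\le c_0t_\lambda$, and put $d=t^\gamma$. Then $\kappa=t^{\gamma-2}\to0$, and $\varepsilon\asymp\omega_\lambda$ by (3).

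Put $N=\lfloor1/(16\lambda d)\rfloor$. Since $\lambda d\to0$, for large $\lambda$ we have $N\ge\max\{4,1/(32\lambda d)\}$. Hence
$$N^2\kappa\ge\frac1{1024\,\lambda^2t^{\gamma+2}}\ge\frac8a. \tag{12}$$

By Dirichlet's approximation theorem, for every $\beta\in[0,1]$ there are integers $1\le k_1\le N$ and $0\le k_2\le k_1$ with $|k_1\beta-k_2|\le1/N$. For each fixed $k_1$, the set of $\beta$ admitting such a $k_2$ has measure $2/N$. So the denominators $k_1\le N/4$ account for measure at most $1/2$. All remaining $\beta$ satisfy $|\beta-k_2/k_1|\le4/N^2$.

For such a $\beta$, let $\alpha=\arctan\beta$. The angle between $R_\alpha(1,0)$ and $(k_1,k_2)$ is at most $4/N^2$. By (12), its tangent is at most $8/N^2\le a\kappa$. Moreover $\|(k_1,k_2)\|\le\sqrt2N\le1/(8\lambda d)$. So $\alpha$ is resonant.

The derivative of $\arctan$ is at least $1/2$ on $[0,1]$, so these angles have measure at least $1/4$. Therefore $\pi_0\ge1/(8\pi)$, and (11) gives both remaining lower bounds. $\square$

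## References

Bárány, I., and Matoušek, J. (2005). The randomized integer convex hull. *Discrete & Computational Geometry*, **33**, pp. 3–25.

Brandolini, L., Hofmann, S., and Iosevich, A. (2003). Sharp rate of average decay of the Fourier transform of a bounded set. *Geometric and Functional Analysis*, **13**, pp. 671–680.

Devroye, L., Györfi, L., and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer, New York.

Gayraud, G. (1997). Estimation of functionals of density support. *Mathematical Methods of Statistics*, **6**, pp. 26–46.

Hall, P., and Raimondo, M. (1997). Approximating a line thrown at random onto a grid. *Annals of Applied Probability*, **7**, pp. 648–665.

Hall, P., and Raimondo, M. (1998). On global performance of approximations to smooth curves using gridded data. *Annals of Statistics*, **26**, pp. 2206–2217.

Kendall, D. G. (1948). On the number of lattice points inside a random oval. *Quarterly Journal of Mathematics*, **19**, pp. 1–26.

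Kohler, M., Krzyżak, A., and Walter, B. (2020). On the rate of convergence of image classifiers based on convolutional neural networks. arXiv: 2003.01526.

Kohler, M., and Walter, B. (2022). Analysis of convolutional neural network image classifiers in a rotationally symmetric model. arXiv: 2205.05500.

Kolmogorov, A. N., and Tikhomirov, V. M. (1961). ε-entropy and ε-capacity of sets in functional spaces. *American Mathematical Society Translations (2)*, **17**, pp. 277–364.

Korostelev, A. P., and Tsybakov, A. B. (1993). *Minimax Theory of Image Reconstruction*. Springer, New York.

Langer, S., and Schmidt-Hieber, J. (2022). A statistical analysis of an image classification problem. arXiv: 2206.02151. Revised with J. Chen as: A novel statistical approach to analyze image classification.

Podkorytov, A. N. (1991). The asymptotic of a Fourier transform on a convex curve. *Vestnik Leningrad University, Mathematics*, **24**, pp. 57–65.

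Reiß, M., and Selk, L. (2017). Efficient estimation of functionals in nonparametric boundary models. *Bernoulli*, **23**, pp. 1022–1055.
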